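# The price of cooperation between surrogate models in expensive black-box optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative surrogate-based methods combine several models because the user does not know which one suits the objective. We study what this ignorance costs when evaluations are exact. The objective is assumed to lie in the unit ball of an unknown member of a possibly infinite portfolio of kernels. The reference cost is the size of the smallest certificate of $\varepsilon$-optimality for that objective and that kernel. We show that the price is governed by the approximate linear dimension $J$ of the portfolio, whatever its cardinality. Let $N$ be the certificate size for a ball enlarged by a factor $O(\sqrt J)$, let $q$ be the number of processors, and let $2^L$ bound the kernels, $1/\varepsilon$, $J$, $N$ and $q$. One algorithm, which is not told the kernel, produces a certificate for the unit ball in $O(L+NJL\log^2L/q)$ cycles. In the worst case over portfolios, the factor $J$ is necessary, and an overhead polynomial in $J$ and $L$ requires an enlargement of order at least $\sqrt J/(\log J)^{3/2}$. The Hölder continuous, completely monotone radial models of bounded order together form a portfolio with $J=O(L^2)$. They include Gaussian and Matérn kriging, multiquadrics and thin plate splines. Hence one algorithm is instance-optimal for all of them on any compact domain, up to factors polynomial in $L$ in the cost and in the radius of the ball. These factors do not depend on the number of variables.

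**Keywords** Cooperative optimization · Parallel surrogate-based optimization · Instance optimality · Kriging · Radial basis functions

## 1 Introduction

When one evaluation of an objective takes hours of simulation, the search is guided by a surrogate model, and someone has to choose that model. The usual candidates are kriging models and radial basis functions (RBFs), each with its own scale and smoothness parameters. A model that is too smooth can hide the global minimum. A model that is too rough wastes evaluations.

García-García et al. (2020) proposed to avoid this choice by letting several algorithms share their evaluations and coordinate their exploration. They proved convergence when one member generates a dense sequence by itself. In their experiments, a kriging method and an RBF method working together behaved about as well as the better of the two, and the number of cycles fell as processors were added.

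Density says nothing about cost, so the questions behind that work remain. Can a cooperative method be as economical, on each objective, as a method that is told the right model? Can it do so with infinitely many candidate models? Can it make use of $q$ processors?

We answer these questions for exact evaluations and kernel models. Throughout, $L$ is a word length: magnitudes and budgets are at most $2^L$, and the required accuracy is at least $2^{-L}$. The comparison with an informed method involves two factors. The *overhead* multiplies the number of evaluations, and the *slack* multiplies the norm bound given to the informed method.

1. For a portfolio of approximate linear dimension $J$, cooperation achieves overhead $O(JL\log^2L)$ with slack $O(\sqrt J)$. The bound on the number of cycles falls in proportion to $1/q$ until it reaches $O(L)$ (Theorem 1).
2. For Hölder continuous, completely monotone radial models of bounded order, the overhead is $O(L^3\log^2L)$ and the slack is $O(L)$, in every dimension. For the positive definite ones, an explicit team of Gaussian models suffices, with slightly larger powers of $L$ (Theorem 2).
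3. In the worst case over portfolios, the overhead $J$ is necessary, and so is the slack $\sqrt J$, up to logarithms, if the overhead is to be polynomial. Some slack is also necessary for radial models (Theorem 3).

The mechanism is the following. Each model rehearses a sampling campaign without evaluating the objective. At most $J$ models that pass the rehearsal are enough to dominate all the others that pass. Their sum is then used as a single surrogate.

Section 2 states the problem and reviews earlier work. Section 3 presents the framework, Sect. 4 its guarantees, and Sect. 5 the lower bounds. Section 6 concludes. The proofs are in the appendices.

## 2 Prior research

The problem is

$$\underset{x\in\mathcal D}{\text{Minimize}}\ f(x),\tag{1}$$

under these assumptions:

1. $\mathcal D\subset\mathbb R^d$ is nonempty and compact, and may be finite;
2. $f$ is bounded and is accessible only through exact evaluations;
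3. up to $q$ evaluations are made in each *cycle*, and other computations are not charged.

We write $\Delta_f(x)=f(x)-\inf_{\mathcal D}f$. Related work falls into three groups.

- *A known model.* Bull (2011) gives worst-case rates for Matérn spaces. Bounds that depend on the objective appear in de Freitas et al. (2012) and, with noise, in Shekhar and Javidi (2022). Comparison with the best certificate goes back to Hansen et al. (1991) for univariate Lipschitz functions. Bachoc et al. (2021) and Zhao (2026) treat several variables, with a known Lipschitz bound and with constants exponential in $d$.

- *An unknown model.* Viana et al. (2013), Hoffman et al. (2011) and García-García et al. (2020) combine finitely many surrogates or infill criteria. Grill et al. (2015) share samples between tree searches that assume different smoothness. Berkenkamp et al. (2019) and Ziomek et al. (2024) adapt to the length scale and norm bound of a given kernel family. They compare noisy cumulative regret with a worst-case bound, and the factor lost by the latter is of order $d$ times logarithms.

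- *Sampling for many kernels at once.* Avron et al. (2019) give one sampling distribution for stationary kernels on an interval. Meyer and Musco (2020) bound the cost of choosing among such kernels. Both concern mean-square reconstruction in one variable.

We know of no earlier optimization guarantee that is relative to the best certificate of each objective and holds simultaneously over kernel families.

Several of our tools are known. The ratio of standard deviation to predicted gap is a classical infill criterion (Kushner 1964; Gutmann 2001), and we use it in the form of Eq. (17) of García-García et al. (2020). With a fixed denominator it is a weighted version of the greedy rule of De Marchi et al. (2005). Lemma 2 is the determinant argument of DeVore et al. (2013). Rule 1 uses the barycentric spanners of Awerbuch and Kleinberg (2008). Halving a tolerance between designs is standard in pure exploration (Fiez et al. 2019). Approximation by few exponentials is treated by Beylkin and Monzón (2005).

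## 3 A cooperative framework for portfolios of models

We first define the reference cost, then the cooperative scheme, and finally two instances of it.

### 3.1 Models, certificates and portfolios

A *kernel* is a symmetric positive semidefinite function $k$ on $\mathcal D\times\mathcal D$. For a finitely supported measure $\lambda=\sum_i\lambda_i\delta_{x_i}$, put

$$\lambda(g)=\sum_i\lambda_ig(x_i),\qquad Q_k(\lambda)=\sum_{i,j}\lambda_i\lambda_jk(x_i,x_j),\qquad\|\lambda\|_1=\sum_i|\lambda_i|.$$

The native space norm satisfies $\|g\|_k\le B$ if and only if $\lambda(g)^2\le B^2Q_k(\lambda)$ for all $\lambda$. A *model* is the hypothesis $\|f\|_k\le1$. Other norm bounds correspond to multiples of $k$.

For a finite set $Z$, the kriging standard deviation is

$$\sigma_{k,Z}(x)=\min_{\operatorname{supp}\lambda\subseteq Z}Q_k(\delta_x-\lambda)^{1/2}=\max\{h(x):\|h\|_k\le1,\ h|_Z=0\}.\tag{2}$$

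If $\lambda_x$ attains the minimum, the kriging predictor is $S(x)=\lambda_x(f)$. These facts can be found in Wendland (2005).

**Definition 1** (*Certificate*) A nonempty finite set $Z\subseteq\mathcal D$ is a *$(k,A,\varepsilon)$-certificate* for $f$ if

$$\min_Zf\le\inf_{\mathcal D}g+\varepsilon\quad\text{whenever }\|g\|_k\le A\text{ and }g|_Z=f|_Z.$$

Consider any deterministic algorithm that, for every $g$ with $\|g\|_k\le A$, stops only after evaluating an $\varepsilon$-optimal point. On input $f$ it must evaluate a certificate. The smallest certificate is therefore a lower bound on its cost, even if the algorithm was designed for this $k$ and this $f$.

**Lemma 1** *Let $\|f\|_k\le1\le A$.*

1. *If $Z$ is a $(k,A,\varepsilon)$-certificate, then $(A-1)\sigma_{k,Z}\le\Delta_f+\varepsilon$.*
2. *If $Z$ contains a global minimizer of $f$ and $(A+1)\sigma_{k,Z}\le\Delta_f+\varepsilon$, then $Z$ is a $(k,A,\varepsilon)$-certificate.*

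*Proof* For the first claim, take $h$ attaining the maximum in (2) at $x$ and apply Definition 1 to $g=f-(A-1)h$. For the second, every $g$ in Definition 1 satisfies $|g-f|\le(A+1)\sigma_{k,Z}$. □

**Definition 2** (*Portfolio*) Fix an integer $L\ge16$. A *portfolio* is a set $\mathcal K$ of kernels with $k(x,x)\le2^L$. It has *dimension at most $J$* if there is a linear space $E$ of bounded functions on $\mathcal D\times\mathcal D$, with $\dim E\le J$, such that every $k\in\mathcal K$ is within $2^{-9L}$ of some $\bar k\in E$ in the uniform norm.

The elements of $E$ need not be kernels. We assume $1\le J\le2^L$ and $q\le2^L$, and set

$$\ell=\lceil\log_2(4L)\rceil,\qquad\beta=2^{-9}J^{-1/2}.$$

No effort has been made to reduce the constants.

### 3.2 The cooperative scheme

A *weight* is a bounded function $W\ge2^{-L-2}$ on $\mathcal D$. We use the soft infill criterion with exploration measure $\sigma_{k,Z}$ and exploitation measure $1/W$. It needs no evaluation of $f$.

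> **Algorithm 1** $\mathrm{Soft}(k,W,M)$
>
> Start with $Z=\emptyset$. Repeat $M$ times: add to $Z$ a point $y$ with
> $$\frac{\sigma_{k,Z}(y)}{W(y)}\ge\frac12\sup_{x\in\mathcal D}\frac{\sigma_{k,Z}(x)}{W(x)}.$$
> Return $Z$.

Given $W$, call a kernel *$(n,\gamma)$-resolved* if $\sigma_{k,Z}\le\gamma W$ for some $Z$ with $|Z|\le n$.

**Definition 3** (*Committee rule*) A *committee rule of size $J$* for $\mathcal K$ assigns to each weight $W$ and each integer $n\ge1$ at most $J$ kernels $k_i$, with two properties:

1. each $k_i$ is $(2\ell n,\beta)$-resolved and satisfies $k_i(x,x)\le2^L$;
2. every $(n,\beta/16)$-resolved $k\in\mathcal K$ satisfies

$$Q_k(\lambda)\le2\sum_iQ_{k_i}(\lambda)+2^{-7L}\|\lambda\|_1^2\quad\text{for all }\lambda.\tag{3}$$

Let $I(x,y)$ equal $1$ if $x=y$ and $0$ otherwise.

> **Algorithm 2** Cooperative optimization
>
> Let $n_0\ge1$ be the least power of two with $4\ell^2Jn_0\ge q$.
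>
> For $n=n_0,2n_0,4n_0,\dots,2^L$ (a *pass*), set $S_0=0$ and, for $t=0,\dots,2L+2$ (a *stage*), do the following.
>
> 1. Set $\tau_t=2^{L-t}$ and $W_t=S_t-\inf S_t+\tau_t$. Choose $x_t$ with $W_t(x_t)\le2\tau_t$.
> 2. Obtain the committee $(k_i)$ for $(W_t,n)$. Set $K_t=2\sum_ik_i+2^{-17}\tau_t^2I$.
> 3. Set $Z_t=\mathrm{Soft}(K_t,W_t,4\ell^2Jn)$.
> 4. Evaluate $f$ on $Z_t\cup\{x_t\}$, with $q$ points per cycle.
> 5. Let $S_{t+1}$ be the kriging predictor for $K_t$ and $Z_t$.

Each $S_t$ is bounded, so each $W_t$ is a weight. The algorithm never estimates which model is correct.

### 3.3 Instances of committee rules

**Rule 1** (*Spanning committee*) Let $\mathcal K$ have dimension at most $J$. Say that $k$ *passes the rehearsal* if $Z=\mathrm{Soft}(k,W,2\ell n)$ gives $\sigma_{k,Z}\le\beta W$. Let $j\le J$ be the dimension of the span of the functions $\bar k$ for the kernels that pass. Among these kernels, choose $k_1,\dots,k_j$ so that $|\det(\bar k_1,\dots,\bar k_j)|$, computed in any basis of that span, is at least half its supremum.

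**Rule 2** (*Gaussian committee*) Fix $\alpha\in(0,1]$ and let $G_s(x,y)=e^{-s|x-y|^2}$. Take all the scales

$$s_j=2^{-10L-1}\Big(1+\frac1{392L^2}\Big)^j,\qquad j=0,1,\dots,$$

that do not exceed $2^{(10L+1)/\alpha}$. Their number is $J=O(L^3/\alpha)$. For each $j$, compute $Z=\mathrm{Soft}(G_{s_j},W,2\ell n)$ and $r_j=\sup_x\sigma_{G_{s_j},Z}(x)/W(x)$. The committee consists of the kernels

$$k_j=\min\{2^L,\beta^2/r_j^2\}\,G_{s_j}.$$

## 4 Convergence analysis

**Theorem 1** (General portfolios) *Run Algorithm 2 with Rule 1 on a portfolio $\mathcal K$ of dimension at most $J$, or with any other committee rule of size $J$. Put $A=2^{16}\sqrt J$. Suppose that*

1. *$k\in\mathcal K$ and $\|f\|_k\le1$;*
2. *$\varepsilon\ge2^{-L}$;*
3. *$f$ has a $(k,A,\varepsilon)$-certificate with at most $N\le2^L$ points.*

*Then the points evaluated in the first*

$$8(2L+3)\max\Big\{1,\frac{4\ell^2JN}{q}\Big\}\tag{4}$$

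*cycles form a $(k,1,\varepsilon)$-certificate for $f$. In particular, they include an $\varepsilon$-optimal point.*

*Proof* See Appendix 1. □

The run does not depend on $k$, $\varepsilon$ or $N$, so the bound holds for all admissible choices at once. A user who believes in a particular model can stop as soon as the data form a certificate for it.

A worst-case guarantee follows. Suppose that some deterministic method finds an $e$-optimal point on the whole unit ball of $k$ with $N\le2^L$ evaluations. Applying that method to $f/A$ produces a $(k,A,Ae)$-certificate. Algorithm 2 therefore reaches accuracy $\max\{Ae,2^{-L}\}$ within (4) cycles.

We turn to the models used in practice, and scale $\mathcal D$ to have diameter at most $1$.

**Definition 4** (*Radial model*) A *radial model of order $m\ge0$* is a continuous function $\varphi$ on $[0,\infty)$ such that $(-1)^m\varphi^{(m)}$ is completely monotone on $(0,\infty)$. It is *$(\alpha,L)$-regular* if

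$$|\varphi(0)|\le2^L,\qquad|\varphi(u)-\varphi(0)|\le2^Lu^\alpha\quad(0\le u\le1).$$

Let $Q_\varphi$ be the quadratic form of $\varphi(|x-y|^2)$. By Micchelli (1986), $Q_\varphi(\lambda)\ge0$ whenever $\lambda$ annihilates the polynomials of degree less than $m$. The native seminorm $|g|_\varphi$ is the least $B$ such that $\lambda(g)^2\le B^2Q_\varphi(\lambda)$ for all those $\lambda$. Certificates for $\varphi$ are defined with this seminorm.

Order $0$ includes the Gaussian, Matérn, power-exponential and rational quadratic kernels, and their positive combinations. Orders $1$ and $2$ include the linear, multiquadric, cubic and thin plate spline RBFs, with the usual signs. Regularity allows exponentially wide ranges of amplitudes and length scales.

**Theorem 2** (Radial models) *Fix $\alpha\in(0,1]$ and $\bar m\ge0$. There is a constant $C$, depending only on $\alpha$ and $\bar m$, with the following properties. Let $d$ be arbitrary, let $\mathcal D\subset\mathbb R^d$ be compact with diameter at most $1$, and let $q\le2^L$. Below, $\varphi$ is any $(\alpha,L)$-regular radial model, $f$ is any function with $|f|_\varphi\le1$ and $\sup|f|\le2^L$, and $\varepsilon\ge2^{-L}$, $N\le2^L$.*

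*(a) One algorithm serves all orders $m\le\bar m$. If $f$ has a $(\varphi,CL,\varepsilon)$-certificate with at most $N$ points, the algorithm evaluates a $(\varphi,1,\varepsilon)$-certificate within*

$$C\big(L+NL^3\log^2L/q\big)\ \text{cycles}.$$

*(b) For order $0$, Algorithm 2 with Rule 2 and word length $O(L)$ suffices. If $f$ has a $(\varphi,CL^{3/2},\varepsilon)$-certificate with at most $N$ points, it evaluates a $(\varphi,1,\varepsilon)$-certificate within*

$$C\big(L+NL^4\log^2L/q\big)\ \text{cycles}.$$

*Proof* See Appendix 2. □

Part (b) needs only linear algebra and the optimization of surrogates and infill criteria. On a finite domain, its arithmetic cost up to that cycle is polynomial in $|\mathcal D|$, $d$, $L$ and $q$.

It also gives a precise sense in which a team exceeds its members. Gaussian native spaces contain only restrictions of analytic functions. On a cube, a nonanalytic objective thus violates the hypothesis of every member. Yet the team competes with the best regular Matérn model for that objective.

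The reference cost can be far below the worst case. Consider a Matérn model of smoothness $\nu\ge2$ on a cube of fixed dimension. Let $f$ have finitely many minimizers, with $\Delta_f$ at least a constant times the squared distance to them. The usual local estimate gives $\sigma=O(h^\nu)$ on a cell of side $h$ with $O(1)$ points. By Lemma 1, $O(A^{d/\nu})$ points per dyadic shell around each minimizer then form a certificate. Theorem 2 gives a cost polynomial in $\log(1/\varepsilon)$, whereas the worst case has order $\varepsilon^{-d/\nu}$ (Bull 2011).

## 5 Limits of cooperation

Say that a portfolio has *price at least $R$ at slack $A$* if there are $\varepsilon\ge2^{-L}$ and $N\le2^L$ with the following property. For every deterministic algorithm, there are $k\in\mathcal K$ and $f$ such that

1. $\|f\|_k\le1$, and $f$ has a $(k,A,\varepsilon)$-certificate with at most $N$ points;
2. the algorithm needs at least $RN$ evaluations to evaluate an $\varepsilon$-optimal point of $f$.

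The algorithm may know the portfolio, $\varepsilon$ and $N$, and it need not certify anything.

**Theorem 3** (Lower bounds) *Each of the following portfolios exists on a suitable finite domain.*

*(a) For all $J,N\le2^L$, a portfolio of dimension at most $J$ with price at least $J$ at every slack, for that value of $N$.*

*(b) For $A\ge1$, $J\ge41^3A^2$ and $L=J$, a portfolio of dimension at most $J$ whose price at slack $A$ is at least*

$$\frac{2^u}{3\ell},\qquad u=\Big\lfloor\frac{(J/A^2)^{1/3}}{41}\Big\rfloor.$$

*(c) For every integer $h\ge1$ and infinitely many $L$, a portfolio of $(1,L)$-regular radial models of order $0$, on a domain of diameter at most $1$, with price at least $L^h$ at slack $L^{1/9}$.*

*(d) For even $d\le L$, a portfolio of anisotropic Gaussian kernels $2\exp(-\sum_i\theta_i(x_i-y_i)^2)$ on a subset of $\mathbb R^d$, with price at least $2^{d/2}/(d+1)$ at every slack.*

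*For randomized algorithms, the same bounds hold for the expected number of evaluations, up to a factor $2$.*

*Proof* See Appendix 3. □

By (a), the factor $J$ in (4) cannot be reduced. By (b), an overhead polynomial in $J$ and $L$ forces $A\ge c\sqrt J/(\log J)^{3/2}$, where $c>0$ depends on the polynomial. Thus both powers of $J$ in Theorem 1 are optimal.

By (c), the slack in Theorem 2 cannot be replaced by a constant. By (d), Theorem 2 does not extend with dimension-free constants to one length scale per coordinate.

## 6 Conclusions and future research

With exact evaluations, the worst-case price of not knowing the model is set by the linear dimension of the portfolio. Up to factors polynomial in the word length, it is $J$ in evaluations and $\sqrt J$ in the norm bound. The regular radial models have a dimension that is polynomial in the word length and independent of the number of variables. Within this class, the choice between kriging and RBFs can therefore be left to a cooperative scheme.

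These results concern Algorithm 2. They give no rate for the particular cooperative method tested by García-García et al. (2020). Our constants are large, and we report no numerical experiments. It remains to find the best powers of $L$, to treat noisy evaluations, and to determine the exact overhead when the slack is well below $\sqrt J$.

## Appendix 1: General portfolios

Say that $k$ has an *$(n,\gamma)$-splitting* if $k=F+H$, where $F$ and $H$ are kernels, $F$ has rank at most $n$, and $H(x,x)\le\gamma^2W(x)^2$. An $(n,\gamma)$-resolved kernel has such a splitting, with $H$ the conditional covariance given the resolving set.

**Lemma 2** *Suppose that $k$ has an $(n,\gamma)$-splitting and that $k(x,x)\le2^{8L}\gamma^2W(x)^2$ for all $x$. Then $Z=\mathrm{Soft}(k,W,2\ell n)$ satisfies $\sigma_{k,Z}\le16\gamma W$.*

*Proof* Take feature maps for $F$ and $H$, and let $\Phi$ be their direct sum. Then $\sigma_{k,Z}(x)$ is the distance from $\Phi(x)$ to $\operatorname{span}\Phi(Z)$. Every $\Phi(x)/W(x)$ lies within $\gamma$ of one subspace of dimension at most $n$.

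Consider $2n$ consecutive steps, which select $y_1,\dots,y_{2n}$. Let $r$ and $r'$ be the values of $\sup\sigma/W$ before and after them. Project the vectors $\Phi(y_i)/W(y_i)$ onto the orthogonal complement of the previously selected features, and let $\Gamma$ be the Gram matrix of the projections.

The projections have norm at most $r$ and lie within $\gamma$ of a subspace of dimension at most $n$. So the $n$ largest eigenvalues of $\Gamma$ sum to at most $2nr^2$, and the $n$ smallest sum to at most $2n\gamma^2$. On the other hand, $\det\Gamma$ is the product of the squared ratios $\sigma/W$ at the selected points, and each ratio is at least $r'/2$. The arithmetic–geometric mean inequality gives

$$(r'/2)^{4n}\le\det\Gamma\le(2r^2)^n(2\gamma^2)^n.$$

Hence $r'/(8\gamma)\le(r/(8\gamma))^{1/2}$. Initially $r/(8\gamma)\le2^{4L}$. After $\ell$ such blocks, this quantity is at most $2$. □

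Every weight satisfies $2^{8L}(\beta/16)^2W^2\ge2^{5L-30}\ge2^L$. Lemma 2 therefore has the following consequence.

**(R)** An $(n,\beta/16)$-resolved kernel with diagonal at most $2^L$ passes the rehearsal.

**Lemma 3** *Rule 1 is a committee rule of size $J$.*

*Proof* The first property holds by construction. Let $k\in\mathcal K$ be $(n,\beta/16)$-resolved. By (R) it passes, so $\bar k=\sum_ic_i\bar k_i$, and Cramer's rule gives $|c_i|\le2$. Thus

$$\Big|k-\sum_ic_ik_i\Big|\le(1+2J)2^{-9L}\le2^{-7L}$$

pointwise. Since each $Q_{k_i}$ is nonnegative, (3) follows. □

**Proof of Theorem 1.** Consider the first pass with $n\ge N$, and put $M=4\ell^2Jn$. Then $M+1\le2^{3L}$. Let $T$ be the first index with $3\tau_T\le\varepsilon$. It satisfies $T\le2L+2$.

Let $\mathcal G$ be the set of functions $g$ with $\|g\|_k\le1$ that agree with $f$ at all points evaluated in this pass. It contains $f$. We prove by induction on $t\le T$ that

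$$\tfrac12(\Delta_g+\tau_t)\le W_t\le2(\Delta_g+\tau_t)\quad\text{for all }g\in\mathcal G.\tag{5}$$

For $t=0$ we have $W_0=\tau_0$ and $\Delta_g\le2\cdot2^{L/2}\le\tau_0$, so (5) holds. Assume it for some $t<T$.

*Step 1: the true model is resolved.* Since $\tau_t>\varepsilon/3$, (5) for $f$ gives $W_t\ge(\Delta_f+\varepsilon)/6$. Let $Z^*$ be the certificate in the hypothesis. By Lemma 1,

$$\sigma_{k,Z^*}\le\frac{6W_t}{A-1}\le\frac\beta{16}W_t.$$

So $k$ satisfies (3) for the committee of this stage.

*Step 2: the fused kernel dominates the true one.* Let $\lambda$ have at most $M+1$ support points. By the Cauchy–Schwarz inequality,

$$2^{-7L}\|\lambda\|_1^2\le2^{-4L}Q_I(\lambda)\le2^{-17}\tau_t^2Q_I(\lambda).$$

Together with (3), this gives $Q_k(\lambda)\le Q_{K_t}(\lambda)$.

*Step 3: the fused kernel is resolved by $Z_t$.* Add the $(2\ell n,\beta)$-splittings of the committee members, and put the multiple of $I$ into the remainder. Since $W_t\ge\tau_t$ and $2J\beta^2+2^{-17}=2^{-16}$, this gives a $(2\ell nJ,2^{-8})$-splitting of $K_t$. Also,

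$$K_t(x,x)\le2^{2L+1}+2^{-17}\tau_t^2\le2^{8L-16}W_t(x)^2.$$

Lemma 2 yields $\sigma_{K_t,Z_t}\le W_t/16$.

*Step 4: the surrogate improves.* Let $\lambda_x$ be the kriging weights for $K_t$ and $Z_t$. For $g\in\mathcal G$ we have $S_{t+1}(x)=\lambda_x(g)$. Steps 2 and 3 give

$$|g(x)-S_{t+1}(x)|\le Q_k(\delta_x-\lambda_x)^{1/2}\le\frac{W_t(x)}{16}\le\frac{\Delta_g(x)+\tau_{t+1}}4.$$

It follows that $|\inf S_{t+1}-\inf g|\le\tau_{t+1}/4$. Therefore

$$|W_{t+1}-(\Delta_g+\tau_{t+1})|\le\tfrac12(\Delta_g+\tau_{t+1}),$$

which proves (5) for $t+1$.

At stage $T$, (5) gives $\Delta_g(x_T)\le2W_T(x_T)-\tau_T\le3\tau_T\le\varepsilon$ for every $g\in\mathcal G$. The point $x_T$ is evaluated, so the evaluated set is a $(k,1,\varepsilon)$-certificate.

It remains to count cycles. In every pass, the design size $M'$ is at least $q$, so a stage takes at most $2M'/q$ cycles. These sizes double from pass to pass, and the total is at most $4(2L+3)M/q$. Either $n<2N$, or $n=n_0>1$ and $M<2q$. Hence $M\le\max\{2q,8\ell^2JN\}$, which gives (4). □

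## Appendix 2: Radial models

Constants in this appendix depend only on $\alpha$ and $\bar m$.

**Lemma 4** *For each integer $p\ge L$ there is a linear space of bounded functions on $[0,1]$, of dimension $O(p^2)$, that approximates every $(\alpha,L)$-regular radial model of order at most $\bar m$ uniformly to within $2^{-p}$.*

*Proof* Let $B=2^{L+1}$, so that $|\varphi|\le B$ on $[0,1]$. Put $\psi=(-1)^m\varphi^{(m)}$, which is nonnegative and nonincreasing. The mean value theorem for the $m$th difference at the nodes $0,u/m,\dots,u$ gives

$$\psi(u)\le(2m/u)^mB\qquad(0<u\le1).$$

For $m=0$ this is immediate, with $0^0=1$.

Fix $b\in(0,1]$. Bernstein's theorem represents $\psi$ as the Laplace transform of a positive measure. Hence $\varphi(b-h)=\sum_jc_jh^j$ for $0\le h<b$, with $c_j\ge0$ for $j\ge m$. Differentiating $m$ times gives $c_jh^{j-m}\le\psi(b-h)$ for $j\ge m$. Taking $h=3b/4$, we obtain

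$$c_j(3b/4)^j\le(6m)^mB.$$

On $[b/2,b]$, the terms of degree at least $j_0\ge m$ therefore sum to at most $3(6m)^mB(2/3)^{j_0}$. This is at most $2^{-p}$ for some $j_0=O(p)$.

Use polynomials of degree less than $j_0$ on each of the first $\lceil2p/\alpha\rceil$ dyadic intervals $(b/2,b]$. On the remaining interval at the origin, the constant $\varphi(0)$ is within $2^{-p}$ of $\varphi$. □

**Proof of Theorem 2(a).** Let $r=r_m$ be the dimension of the space of polynomials of degree less than $m$, restricted to $\mathcal D$. No nonzero element of this space vanishes on a certificate, because large multiples of it could otherwise be added to $f$. So $r\le N$, and orders with $r>2^L$ may be discarded.

For each remaining order, choose nodes $\xi_1,\dots,\xi_r$ that maximize the absolute Vandermonde determinant. Their Lagrange polynomials satisfy $|p_i|\le1$ on $\mathcal D$. The measure

$$\lambda^\circ=\lambda-\sum_i\lambda(p_i)\delta_{\xi_i}$$

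annihilates the polynomials of degree less than $m$. Define a kernel $k_\varphi$ by

$$Q_{k_\varphi}(\lambda)=2Q_\varphi(\lambda^\circ)+2^{3L+1}\sum_i\lambda(p_i)^2.\tag{6}$$

Its diagonal is at most $2^{5L}$, and it has two further properties.

1. If $|g|_\varphi\le1$ and $|g(\xi_i)|\le2^L$ for all $i$, then $\|g\|_{k_\varphi}\le1$. To see this, apply the Cauchy–Schwarz inequality to $\lambda(g)=\lambda^\circ(g)+\sum_i\lambda(p_i)g(\xi_i)$.
2. We have $|g|_\varphi\le\sqrt2\|g\|_{k_\varphi}$, because (6) equals $2Q_\varphi(\lambda)$ when $\lambda$ annihilates the polynomials.

For a fixed order, $k_\varphi$ is an affine function of $\varphi$. A uniform change of size $\eta$ in $\varphi$ changes $k_\varphi$ by at most $2(1+r)^2\eta\le2^{2L+3}\eta$.

Take the word length $L'=cL$ for a large integer constant $c$, and apply Lemma 4 with $p=10L'$. The kernels $k_\varphi$, over all orders, then form a portfolio of word length $L'$ and dimension at most $J=O(L^2)$, with $J\le2^{L'}$.

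Run Algorithm 2 on this portfolio with Rule 1. At the start of a pass with budget $n$, also evaluate the nodes of every order with $r_m\le n$. This changes the number of cycles by at most a constant factor.

By the first property, $\|f\|_{k_\varphi}\le1$. By the second, a $(\varphi,CL,\varepsilon)$-certificate is a $(k_\varphi,2^{16}\sqrt J,\varepsilon)$-certificate when $C$ is large enough. Theorem 1 now gives a $(k_\varphi,1,\varepsilon)$-certificate within the stated number of cycles, by the end of the first pass with $n\ge N$.

By then the nodes have been evaluated. Any $g$ with $|g|_\varphi\le1$ that agrees with the data therefore has $\|g\|_{k_\varphi}\le1$. So the evaluated set is a $(\varphi,1,\varepsilon)$-certificate. □

**Proof of Theorem 2(b).** Multiply $L$ by a constant, if necessary, so that $J\le2^L$. By Theorem 1, it suffices to show that Rule 2 is a committee rule for the regular models of order $0$. The first property in Definition 3 holds by construction.

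By Bernstein's theorem, such a model has the form $k=\int_{[0,\infty)}G_s\,d\mu(s)$, where $\mu\ge0$ has mass at most $2^L$. Suppose that $\sigma_{k,Z}\le\beta W/16$ for some nonempty $Z$ with $|Z|\le n$. We prove (3) in three steps.

*Step 1: truncation.* Put $s_-=2^{-10L}$ and $s_+=2^{(10L+1)/\alpha}$. Regularity gives

$$(1-e^{-1})\,\mu([s_+,\infty))\le\varphi(0)-\varphi(1/s_+)\le2^{-9L-1}.$$

Form $\mu'$ by deleting the mass above $s_+$ and moving the mass below $s_-$ to $s_-$. This changes the kernel by at most $2\cdot2^{-9L}$.

*Step 2: extrapolation from smaller scales.* Fix $s\in[s_-,s_+]$. Every point of $[s/2,s]$ is within $s/(392L^2)$ of a scale $s_j$ in that interval. For a polynomial $P$ of degree at most $7L$, Markov's inequality on $[s/2,s]$ gives $\max|P'|\le196L^2s^{-1}\max|P|$. Hence

$$\max_{[s/2,s]}|P|\le2\max_{s_j\in[s/2,s]}|P(s_j)|.$$

By the Hahn–Banach theorem there are coefficients $c_j$, supported on these scales, with $\sum_j|c_j|\le2$ and $P(s)=\sum_jc_jP(s_j)$ for all such $P$.

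For $u\ge0$, expand $t\mapsto e^{-tu}$ at $3s/4$ to degree $7L$. With $y=su/4$, the error on $[s/2,s]$ is at most

$$e^{-3y}\sum_{i>7L}\frac{y^i}{i!}\le3^{-7L-1}.$$

Thus $|G_s-\sum_jc_jG_{s_j}|\le3^{-7L}\le2^{-10L}$, and

$$Q_{G_s}(\lambda)\le2\sum_{j:\,s_j\le s}Q_{G_{s_j}}(\lambda)+2^{-10L}\|\lambda\|_1^2.$$

Integrate with respect to $\mu'$ and put $T_j=\mu'([s_j,\infty))$. With Step 1, this gives

$$Q_k(\lambda)\le2\sum_jT_jQ_{G_{s_j}}(\lambda)+3\cdot2^{-9L}\|\lambda\|_1^2.\tag{7}$$

*Step 3: the committee weights are at least $T_j$.* The quantity $\sigma_{G_s,Z}(x)$ is nondecreasing in $s$. Indeed, let $s'\ge s$, and let $h$ vanish on $Z$ with $\|h\|_{G_s}\le1$. Then $h\,G_{s'-s}(\cdot,x)$ vanishes on $Z$ and has the same value at $x$. Its norm for the product kernel $G_{s'}$ is at most $1$ (Aronszajn 1950).

For $s_j>s_-$, it follows from (2) that

$$T_j\sigma_{G_{s_j},Z}^2\le\int\sigma_{G_s,Z}^2\,d\mu(s)\le\sigma_{k,Z}^2\le(\beta W/16)^2.$$

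For $s_j\le s_-$, one point of $Z$ already gives $T_j\sigma_{G_{s_j},Z}^2\le2^L\cdot2s_-\le(\beta W/16)^2$.

So every $T_jG_{s_j}$ is $(n,\beta/16)$-resolved. A run of Algorithm 1 for $G_{s_j}$ is also a valid run for any multiple of it, and (R) gives $T_jr_j^2\le\beta^2$. Since also $T_j\le2^L$, (7) implies (3). □

## Appendix 3: Lower bounds

Let $\mathbf 1_x$ be the indicator function of $x$. Each construction has a number $a>0$ such that, for every $x\in\mathcal D$, the function $f_x=-a\mathbf 1_x$ lies in the unit ball of some member of the portfolio. We take $\varepsilon=a/2$, so $x$ is the only $\varepsilon$-optimal point of $f_x$.

Until it evaluates $x$, an algorithm behaves on $f_x$ as it does on the zero function. A deterministic algorithm therefore needs at least $|\mathcal D|$ evaluations for some $x$. Averaging over $x$ shows that a randomized one needs at least $|\mathcal D|/2$ in expectation for some $x$. It remains to construct small certificates.

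**Proof of Theorem 3(a).** Let $\mathcal D$ consist of $J$ blocks of $N$ points. Let $k_c$ equal $I$ on block $c$ and zero elsewhere, and take $a=1$. If $x$ lies in block $c$, then $\|f_x\|_{k_c}=1$. That block is a certificate at every slack. □

**Proof of Theorem 3(b).** We use a low-rank approximation of the identity of the kind studied by Alon (2009), and take its tensor powers.

Let $r$ be the least power of two with $r\ge2^{13}u^2A^2$. Take the standard basis of $\mathbb R^r$ together with the normalized columns of a Hadamard matrix. The Gram matrix $P$ of these $2r$ unit vectors has rank $r$. All entries of $E=I-P$ are at most $r^{-1/2}$ in absolute value. Write $P_i$, $E_i$ and $e_i$ for the columns of $P$, $E$ and $I$.

Let $\mathcal D=\{1,\dots,2r\}^u$. For $1\le v\le u$ and $1\le i\le2r$, define the kernels

$$F=P^{\otimes u},\qquad H_{v,i}=P^{\otimes(v-1)}\otimes E_iE_i^{\mathsf T}\otimes I^{\otimes(u-v)}.$$

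The portfolio consists of

$$k_x=2F+2u\sum_{v=1}^uH_{v,x_v},\qquad x\in\mathcal D.$$

Its dimension is at most $1+2ru\le J$, and its diagonals are at most $3$.

Telescoping gives

$$\mathbf 1_x=F(\cdot,x)+\sum_{v=1}^uP_{x_1}\otimes\cdots\otimes P_{x_{v-1}}\otimes E_{x_v}\otimes e_{x_{v+1}}\otimes\cdots\otimes e_{x_u}.$$

The first term has norm $1$ for $F$. The $v$th summand has norm at most $1$ for $H_{v,x_v}$. The Cauchy–Schwarz inequality then gives $\|\mathbf 1_x\|_{k_x}\le1$, so we take $a=1$.

The rank of $F$ is $r^u$, and each $H_{v,i}$ has diagonal at most $1/r$. With $W=1$, the kernel $k_x$ therefore has an $(r^u,\gamma)$-splitting, where $\gamma=u\sqrt{2/r}$. Lemma 2 gives a set $Z$ of at most $2\ell r^u$ points with

$$(A+1)\sigma_{k_x,Z}\le32A\gamma\le\tfrac12.$$

By Lemma 1, $Z\cup\{x\}$ is a certificate. Take $N=3\ell r^u$, which is at most $2^J$. Then $|\mathcal D|/N=2^u/(3\ell)$. □

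**Proof of Theorem 3(c).** Let $b=5h$ and let $p$ be a large prime. Put

$$m=p^2,\qquad\rho=p^4,\qquad M=mp^{b+1},\qquad L=\lceil5p^4\log_2p\rceil.$$

Identify $\{1,\dots,m\}$ with $\mathbb F_p^2$. For each of the $p^{b+1}$ polynomials $c$ of degree at most $b$ over $\mathbb F_p$, let $U_c$ be its graph, as in Nisan and Wigderson (1994). Then $|U_c|=p$, and $|U_c\cap U_{c'}|\le b$ for $c\ne c'$.

Let $w_{c,j}=1$ if $j\in U_c$ or $j=m+1$, and let $w_{c,j}=1/p$ otherwise. For $1\le i,j\le m$, set

$$s_i=\rho^{2i},\qquad u_{c,j}=\frac{w_{c,j}}{w_{c,j+1}}\,\rho^{-2j-1}.$$

*The domain.* With orthonormal vectors $e_c$ and $e_{c,j,y}$, cluster $c$ consists of the points

$$\tfrac12e_c+\sum_{j=1}^m\sqrt{u_{c,j}/2}\;e_{c,j,y_j},\qquad y\in\{1,\dots,M\}^m.$$

Squared distances between different clusters lie in $[1/2,1]$. On cluster $c$, the matrix of $G_s$ is

$$\bigotimes_{j=1}^m\big[(1-e^{-su_{c,j}})I+e^{-su_{c,j}}\mathbf 1\mathbf 1^{\mathsf T}\big]=a_c(s)I+F_{c,s},\qquad a_c(s)=\prod_j(1-e^{-su_{c,j}}),$$

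where $\mathbf 1$ is the all-ones vector. The matrix $F_{c,s}$ is positive semidefinite. Its range lies in the span of the functions that are independent of some coordinate $y_j$. That span does not depend on $s$ and has dimension at most $mM^{m-1}$.

We have $s_iu_{c,j}\le p^{-3}$ for $j\ge i$, and $s_iu_{c,j}\ge p^3$ for $j<i$. So the $j$th factor of $a_c(s_i)$ equals $s_iu_{c,j}$ in the first case and $1$ in the second, up to a factor in $[1-p^{-3},1]$. The product telescopes:

$$\tfrac12w_{c,i}\le\rho^{(m-i+1)^2}a_c(s_i)\le w_{c,i}.\tag{8}$$

*The portfolio.* Let

$$k_c=\sum_{i\in U_c}\rho^{(m-i+1)^2}G_{s_i}.$$

As a function of squared distance, its size and its Lipschitz constant are at most $p^{4p^4+8p^2+1}\le2^L$. So it is $(1,L)$-regular.

On cluster $c'$, the matrix of $k_c$ is $v_{cc'}I$ plus a positive semidefinite matrix of rank at most $mM^{m-1}$. By (8),

$$v_{cc}\ge p/2,\qquad\tfrac12\le v_{cc'}\le b+1\quad(c'\ne c).$$

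The entries between different clusters form a matrix of norm at most $|\mathcal D|\,2^Le^{-p^8/2}$, which is at most $1/2$ for large $p$. Let $I_c$ be the identity on cluster $c$, extended by zero. Then

$$\frac p4I_c\preceq k_c\preceq(b+2)I+F,$$

where $F$ is positive semidefinite with rank at most $M^m+p^{b+1}mM^{m-1}=2M^m$.

*The certificates.* The left inequality allows $a=\sqrt p/2$. Apply Lemma 2, with $W=1$, to the kernel on the right. It gives a set $Z$ of at most $4\ell M^m$ points with $\sigma_{k_c,Z}\le16\sqrt{b+2}$. Since $L^{1/9}=o(\sqrt p)$, Lemma 1 shows that $Z\cup\{x\}$ is a certificate at slack $L^{1/9}$ for large $p$. With $N=5\ell M^m\le2^L$, we obtain

$$|\mathcal D|/N=p^{5h+1}/(5\ell)\ge L^h.\qquad\square$$

**Proof of Theorem 3(d).** Let $d=2m$, and let $\mathcal D$ be the set of binary vectors with exactly $m$ ones. For $x\in\mathcal D$, define $k_x$ by taking $\theta_i=\frac12\ln(2m)$ where $x_i=1$, and $\theta_i=0$ elsewhere.

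Functions in the native space of $k_x$ depend only on the $m$ coordinates where $x_i=1$. On $\{0,1\}^m$, the indicator of the all-ones pattern has squared norm

$$\tfrac12\Big(1-\frac1{2m}\Big)^{-m}\le1.$$

On $\mathcal D$ this function is $\mathbf 1_x$, so we take $a=1$. One representative of each pattern determines every function in the space. These $N=2^m$ points form a certificate at every slack. Finally, $|\mathcal D|=\binom{2m}m\ge4^m/(d+1)$. □
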